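\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\Lat}{\operatorname{Lat}}
\newcommand{\Hull}{\operatorname{Hull}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bn}{\mathbf n}

\title{Alphabet--Observer--Fan-out Thresholds\\
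\large From lattice reconstruction to undecidable substitutable closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional learners for multiple context-free languages make two
assumptions: the target is substitutable on tuples of arity at most $f$, and
it has a grammar of fan-out at most $f$.  We determine when the second
assumption can be dropped.  For multidimensional substitutability with
$f\ge2$ over an alphabet $\Sigma$, this is possible exactly when
$|\Sigma|\le4f$.

In that range every substitutable language is multiple context-free and is
defined by a finite automaton and boundedly many integer lattices.  For fixed
$f$ and $\Sigma$, the least substitutable language containing a finite sample
is computable in polynomial time.  The resulting learner has characteristic
samples whose cardinality is bounded independently of the target, and it makes
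$O(\log n)$ mistakes on words of length at most $n$.  With $4f+1$ letters there
are continuum many substitutable languages, and even the multiple context-free
ones among them are not identifiable from positive data.  With $64f$ letters,
the least substitutable language containing a finite sample can be undecidable.

The positive results extend to every finite-monoid observer once $f$ is large
enough.  For one fixed monoid, however, the closure stays undecidable up to a
fan-out exponential in $|\Sigma|$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A distributional learner generalizes by completing squares.  Having seen
$E[\bx]$, $E[\by]$ and $F[\bx]$, it accepts $F[\by]$.  The positive-data
learning theorems for multiple context-free grammars (MCFGs) assume that this
inference is valid for tuples of arity at most $f$, possibly guarded by a
finite observer $h$.  They assume separately that the target has a grammar of
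fan-out at most $f$, and they measure the data against that grammar
\cite{Yoshinaka2011,KuriyamaMCFG}.

Kuriyama \cite{KuriyamaOFET} asked which finite resources such reconstruction
needs, and answered the question for specific learners on explicit finite
families.  Two findings of that paper are our starting point.  The integer
lattice spanned by the sample differences bounds what the learner infers, but
this bound need not be attained.  Fan-out acts as a budget for placing changes
inside intervals.  We study these two resources for arbitrary languages and
arbitrary learners, and ask:
\[
 \boxed{\text{When does substitutability alone make a language finitely reconstructible?}}
\]
The object to understand is the closure $\cl_{f,h}(K)$, the least
substitutable language containing a sample $K$.  It consists of exactly the
words that the sample forces.

For Yoshinaka's original notion, where the observer is trivial, and for every
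$f\ge2$, the answer is
\[
 \boxed{|\Sigma|\le4f.}
\]
For example, every two-dimensionally substitutable language over eight letters
has an MCFG, and one algorithm learns all of them.  Over nine letters there are
continuum many such languages.

There are four main results.  The first is this exact threshold
(Theorem~\ref{thm:exact}).  The second describes reconstruction on its
favourable side, and holds for every observer at sufficiently large fan-out
(Theorems~\ref{thm:structure} and~\ref{thm:algorithm}).  There every language is
a bounded union of lattice conditions and is forced by boundedly many examples,
and the closure is computable in polynomial time.  The third shows that, within
a constant factor of the threshold, one finite sample can force an undecidable
language (Theorem~\ref{thm:undecidable}).  The fourth shows that a fixed finite
monoid can move the threshold from linear to exponential in $|\Sigma|$
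(Theorem~\ref{thm:exponential}).  For the trivial observer the picture is as
follows.
\begin{center}
\begin{tabular}{lll}
\toprule
 & $|\Sigma|\le4f$ & $|\Sigma|>4f$\\
\midrule
substitutable languages & all multiple context-free & continuum many\\
identifiable from positive data & yes & no\\
examples needed to force a target & bounded & unbounded\\
closure of a finite sample & polynomial time & undecidable if $|\Sigma|\ge64f$\\
\bottomrule
\end{tabular}
\end{center}

The factor four is a product of two factors of two.  A tuple of arity $f$ has
$2f$ endpoints, so it can adjust $2f$ unbounded parts of a word.  Keeping an
unbounded part apart from the others costs two letters, except at the beginning
of the word.  The main work is to show that no other arrangement of letters
does better, and to pass from these adjustments to lattices with uniform bounds.

\subsection*{Relation to prior work and scope}

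The learning model is that of Gold and Angluin \cite{Gold1967,Angluin1980}.
Substitutable context-free languages were introduced by Clark and Eyraud
\cite{ClarkEyraud2007}.  Yoshinaka \cite{Yoshinaka2011} defined
multidimensional substitutability and learned the corresponding languages of
fixed fan-out and rank.  Kuriyama \cite{KuriyamaMCFG} added finite-monoid
observers and removed the rank bound for qualitative identification, keeping
the fan-out bound on the target grammar.  That paper also shows that a regular
language intersected with an abelian-group constraint is substitutable at every
arity for a suitable observer.  Theorem~\ref{thm:structure}(i) is a partial
converse.  The dependence of minimum observer size on arity is studied in
\cite{KuriyamaArity}.  Here the observer is fixed and the language varies.

Several tools are classical.  The sets of Section~\ref{sec:lattices} are slices
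in the sense of Eilenberg and Sch\"utzenberger \cite{ES1969}, so they are known
to be semilinear.  What we need is a decomposition whose size depends only on
the dimension.  Counting mistakes by halving a lattice index is the method of
Helmbold, Sloan and Warmuth \cite{HSW1992}.  Dimension-only bounds on generating
sets of lattice points in polytopes appear in \cite{AHN2023}; we use the
midpoint argument familiar from Doignon's theorem \cite{Doignon1973}.  Moving
loops between repeated factors resembles the switchings used for $k$-abelian
equivalence \cite{KPRW2017}.  The undecidability proof combines counter machines
\cite{Minsky1967}, Post's treatment of deterministic computations as symmetric
rewriting \cite{Post1947}, and polynomial evaluation codes \cite{RS1960}.

As in \cite{KuriyamaMCFG}, polynomial bounds are for fixed $f$ and $h$, and
hence for a fixed alphabet.  Our constants and exponents come from Ramsey's
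theorem and are large.  The grammars that we obtain may have fan-out greater
than $f$.

\section{Reconstruction setting and substitutable closure}
\label{sec:setting}

\subsection{Tuple and observer conventions}

Let $\Sigma$ be an alphabet with $\sigma\ge1$ letters.  An \emph{observer} is a
morphism $h:\Sigma^*\to M$ into a finite monoid, and we put $m=|M|$.  The
\emph{trivial observer} $h_0$ has $m=1$.

We use the tuple convention of \cite{Yoshinaka2011,KuriyamaOFET}.  A
\emph{$d$-tuple} is a sequence $\bx=(x_1,\ldots,x_d)$ of nonempty words, and its
\emph{type} is $(h(x_1),\ldots,h(x_d))$.  A \emph{$d$-context} is an expression
\[
 E=E_0\,\Box\,E_1\,\Box\cdots\Box\,E_d
\]
with $E_i\in\Sigma^*$, whose \emph{separators} $E_1,\ldots,E_{d-1}$ are nonempty.
Filling the holes from left to right gives the word $E[\bx]$.  Write
$\bx\equiv_L\by$ if $E[\bx]\in L\iff E[\by]\in L$ for every $d$-context $E$.

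Let $f$ be a positive integer or $\infty$.  A language $L$ is
\emph{$(f,h)$-substitutable} if
\begin{equation}
\label{eq:square}
 E[\bx],\ E[\by],\ F[\bx]\in L\quad\Longrightarrow\quad F[\by]\in L
\end{equation}
for all $d\le f$, all $d$-tuples $\bx,\by$ of equal type, and all $d$-contexts
$E,F$.  We call these four words a \emph{square}.  Let $\Sub_{f,h}$ be the class
of all $(f,h)$-substitutable languages over $\Sigma$.  No grammar and no
computability assumption is imposed.  The class $\Sub_{f,h_0}$ consists of
Yoshinaka's $f$-dimensionally substitutable languages.

Throughout, $0\in\N$.  Inequalities, absolute values, minima and positive parts
of vectors are taken coordinatewise.

\subsection{Learner-independent characteristic data}

The class $\Sub_{f,h}$ contains $\Sigma^*$ and is closed under arbitrary
intersections.  Hence every $K\subseteq\Sigma^*$ has a \emph{closure}
\[
 \cl_{f,h}(K):=\bigcap\{L\in\Sub_{f,h}:K\subseteq L\}.
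\]
It is obtained from $K$ by applying \eqref{eq:square} repeatedly, so it is
recursively enumerable when $K$ is finite.

A \emph{reconstruction operator} $\mathcal A$ assigns a language to each finite
sample.  A finite set $C\subseteq L$ is \emph{characteristic} for $L$ if
$\mathcal A(K)=L$ for every finite $K$ with $C\subseteq K\subseteq L$.  The
operator is \emph{sound} if $K\subseteq L\in\Sub_{f,h}$ implies
$\mathcal A(K)\subseteq L$.  The occurrence learner of \cite{KuriyamaOFET} is
sound in this sense.

\begin{proposition}[Optimality of the closure]
\label{prop:optimal}
Let $L\in\Sub_{f,h}$.  A finite set $C\subseteq L$ is characteristic for $L$
under $\cl_{f,h}$ exactly when $\cl_{f,h}(C)=L$.  Suppose that $\mathcal A$ is
sound, or that it has a characteristic sample for every language in
$\Sub_{f,h}$.  Then every characteristic sample $C$ for $L$ under $\mathcal A$
satisfies $\cl_{f,h}(C)=L$.
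\end{proposition}

\begin{proof}
The first assertion follows from monotonicity.  Put
$L'=\cl_{f,h}(C)\subseteq L$.  If $\mathcal A$ is sound, then
$L=\mathcal A(C)\subseteq L'$.  If $C'$ is characteristic for $L'$, then
$L=\mathcal A(C\cup C')=L'$.
\end{proof}

\section{Parallelogram closure and integral span}
\label{sec:lattices}

\subsection{When the integral span is realized}

\begin{definition}[Parallelogram-closed sets]
A set $S\subseteq\N^t$ is \emph{parallelogram-closed} if
\begin{equation}
\label{eq:parallelogram}
 p,q,r\in S,\quad q+r-p\ge0\quad\Longrightarrow\quad q+r-p\in S.
\end{equation}
A \emph{lattice section} is a set $(b+\Lambda)\cap\N^t$, where $b\in\Z^t$ and
$\Lambda$ is a subgroup of $\Z^t$.
\end{definition}

For nonempty $Y\subseteq\Z^t$, let $\aff Y$ be its real affine hull and let
$\Lat(Y)$ be the least coset of a subgroup of $\Z^t$ containing it.

Lattice sections are parallelogram-closed, but the converse fails.  The set
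\[
 \{(0,0,0),\ (1,1,0),\ (1,0,1),\ (0,1,1)\}\subseteq\{0,1\}^3,
\]
embedded in $\N^6$ by $x\mapsto(x,\mathbf 1-x)$, illustrates the difficulty:
every nontrivial parallelogram leaves the orthant, so no difference can be used
at a third point.  The next condition supplies enough room to use them.

\begin{definition}[Roomy sets]
A finite nonempty set $Y\subseteq\N^t$ is \emph{roomy} if there are
$y,y',y''\in Y$ and differences $\delta_1,\ldots,\delta_k\in Y-Y$ spanning the
direction space of $\aff Y$ such that
\[
 4\bigl(|\delta_1|+\cdots+|\delta_k|\bigr)\le y+y'-y''.
\]
Singletons are roomy, with $k=0$.
\end{definition}

\begin{lemma}[Room makes the span realizable]
\label{lem:room}
If a parallelogram-closed set $S$ contains a roomy set $Y$, then
$S\cap\aff Y$ is a lattice section.
\end{lemma}

\begin{proof}
Let $A=\aff Y$, with direction space $V$.  Put $s=y+y'-y''$,
$\rho=\sum_j|\delta_j|$, and $\Lambda_0=\sum_j\Z\delta_j$.  Then $s\ge4\rho$ and
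$s\in S\cap A$.  By rounding coefficients, every vector of $V$ is within $\rho$
of a vector of $\Lambda_0$.

We first show that if $r\in S$, $z\in r+\Lambda_0$ and $r,z\ge\rho$, then
$z\in S$.  Write $z-r=\sum_jk_j\delta_j$.  As $\xi$ runs from $0$ to $1$, follow
the points $r+\sum_j\lfloor\xi k_j\rfloor\delta_j$, changing one coefficient at a
time.  Every point of this walk is within $\rho$ of the segment from $r$ to $z$,
and is therefore nonnegative.  Each step adds some $\pm\delta_j\in S-S$, so the
walk stays in $S$ by \eqref{eq:parallelogram}.

Next let $z\in A\cap\N^t$ be arbitrary.  Choose $s'\in s+\Lambda_0$ within $\rho$
of $(s+z)/2$, and put $z'=z+s-s'$.  Both $s'$ and $z'$ are at least
$s/2-\rho\ge\rho$.  The previous paragraph gives $s'\in S$, and hence
$z\in S\iff z'\in S$ by \eqref{eq:parallelogram}.  Also $z'-z\in\Lambda_0$.
Using the previous paragraph again, we conclude that membership in $S$ of a
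point of $A\cap\N^t$ depends only on its class modulo $\Lambda_0$.

Put $\Lambda=(S\cap A)-s+\Lambda_0$, so that $S\cap A=(s+\Lambda)\cap\N^t$.  Any
two classes of $\Lambda$ modulo $\Lambda_0$ have representatives $u,u'$ with
$|u|,|u'|\le\rho$.  The points $s+u$ and $s+u'$ are nonnegative, so they lie in
$S$.  Since $s+u-u'\ge0$, this point lies in $S$ as well.  Thus $\Lambda$ is a
group.
\end{proof}

\begin{lemma}[Room is unavoidable]
\label{lem:ramsey}
For every $t$ there is $R_t$ such that every sequence of $R_t$ points of $\N^t$
has a term lying in the affine hull of a roomy set of earlier terms.
\end{lemma}

\begin{proof}
The case $t=0$ is trivial, so let $t\ge1$.  By the finite Ramsey theorem, a long
enough sequence has a subsequence $y_0,\ldots,y_{t+17}$ with the following
properties.  For a fixed coordinate, $v(a,b)$ denotes the absolute difference of
$y_a$ and $y_b$ in that coordinate.
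\begin{enumerate}[label=(\alph*)]
\item Each coordinate is nondecreasing or nonincreasing.
\item In each coordinate, either $v(a,b)\ge v(b,c)$ for all $a<b<c$, or
      $v(a,b)<v(b,c)$ for all $a<b<c$.
\item For $1\le k\le t+2$, the affine hull of $k$ terms has a dimension $d_k$
      that depends only on $k$.
\end{enumerate}
Since $0=d_1\le\cdots\le d_{t+2}\le t$, we have $d_k=d_{k+1}$ for some
$k\le t+1$.  So the affine hull of any $t+1$ terms contains all the terms.

It remains to show that $Y=\{y_0,\ldots,y_{t+16}\}$ is roomy.  Use the $t$
consecutive differences of $y_8,\ldots,y_{t+8}$ and the point
$s=y_4+y_{t+12}-y_8$.  Fix a coordinate.  By (a), the absolute differences sum to
$\rho=v(8,t+8)$ in that coordinate.  In the first case of (b), each step before
index $8$ has size at least $\rho$.  In the second case, each step after index
$t+8$ does.  Therefore
\[
 v(0,4),\ v(4,8)\ge4\rho
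 \qquad\text{or}\qquad
 v(t+8,t+12),\ v(t+12,t+16)\ge4\rho.
\]
If the coordinate is nondecreasing, its value in $s$ is at least
$v(0,4)+v(t+8,t+12)$.  If it is nonincreasing, its value in $s$ is at least
$v(4,8)+v(t+12,t+16)$.  In all four cases this value is at least $4\rho$.
\end{proof}

\subsection{A decomposition bounded by the dimension}

Let $G$ be a finite list of points of $\N^t$.  Reading $G$ in order, call a term
a \emph{pivot} if it lies in the affine hull of no roomy set of earlier pivots.
By Lemma~\ref{lem:ramsey} there are fewer than $R_t$ pivots.  Define
\[
 \Hull(G):=\bigcup_Y\bigl(\Lat(G\cap\aff Y)\cap\N^t\bigr),
\]
where $Y$ ranges over the roomy sets of pivots.  Every term of $G$ lies in some
such $\aff Y$.  With Lemma~\ref{lem:room}, this gives
\begin{equation}
\label{eq:hull}
 G\subseteq\Hull(G)\subseteq S
 \qquad\text{for every parallelogram-closed }S\supseteq G.
\end{equation}

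\begin{theorem}[Uniform lattice decomposition]
\label{thm:lattice}
For every $t$ there is a constant $C_t$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item A sequence in $\N^t$ in which each term lies outside the hull of the
preceding terms is finite.  If all its coordinates are at most $n$, where
$n\ge2$, then its length is at most $C_t\log n$.
\item Every parallelogram-closed $S\subseteq\N^t$ is a union of at most $C_t$
lattice sections.
\item Every such $S$ is the least parallelogram-closed set containing some set
of at most $C_t$ points.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A term that is not a pivot lies in $\aff Y$ for a roomy set $Y$ of earlier
pivots.  It lies outside $\Lat(G\cap\aff Y)$, where $G$ is the list of preceding
terms.  Appending it therefore at least halves the index of this coset in
$\aff Y\cap\Z^t$.  That index is at most the index of $\Lat(Y)$, which is finite
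and is bounded by a nonzero maximal minor of the differences of $Y$.  Such a
minor has absolute value at most $t!\,n^t$ when the coordinates are at most $n$.
There are fewer than $2^{R_t}$ sets $Y$, so (i) follows.

(ii) Append points of $S\setminus\Hull(G)$ to an initially empty list $G$ as long
as possible.  By (i) this stops, and then $S=\Hull(G)$ by \eqref{eq:hull}.

(iii) Keep this list, and let $Y$ be a roomy set of its pivots.  Write
$\Lat(S\cap\aff Y)=b+\Lambda$.  By Lemma~\ref{lem:room},
$S\cap\aff Y=(b+\Lambda)\cap\N^t$.  Among the finite sets
$Z\subseteq S\cap\aff Y$ with $\Lat(Z)=b+\Lambda$, choose one minimizing
$\sum_{z\in Z}(1+\|z\|_2^2)$.  Suppose that distinct $z,z'\in Z$ satisfy
$z-z'\in2\Lambda$ and $\|z\|_2\ge\|z'\|_2$.  Their midpoint lies in
$S\cap\aff Y$.  Replacing $z$ by the midpoint preserves $\Lat(Z)$ and lowers the
sum, which is impossible.  Hence $|Z|\le2^t$.  By Lemma~\ref{lem:room}, every
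parallelogram-closed set containing $Y\cup Z$ contains $S\cap\aff Y$.  Now take
the union of the sets $Y\cup Z$ over all $Y$.
\end{proof}

\section{Loop transport and endpoint scheduling}
\label{sec:transport}

\subsection{Counting templates}

At arity two, a single word already forces nontrivial equivalences.  Let
$a\in\Sigma$, $c,d\in\Sigma^+$ and $v\in\Sigma^*$ satisfy $h(cav)=h(c)$ and
$h(vad)=h(d)$.  Suppose that $cavad$ is a factor of a word of $L\in\Sub_{2,h}$.
Either displayed occurrence of $a$ can serve as the separator of a $2$-context,
and the two contexts are the same.  Hence
\begin{equation}
\label{eq:transport}
 (cav,\ d)\equiv_L(c,\ vad).
\end{equation}
We use this to collect the repeated loops of a word in boundedly many places.
Put
\[
 N:=m^2\sigma+3,\qquad B:=N+1.
\]

\begin{lemma}[Counting templates]
\label{lem:templates}
There is a deterministic finite automaton, depending only on $h$, each of whose
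transitions increments at most one of $\sigma^N$ counters, with the following
properties.  Each state $\theta$ has $t=t(\theta)$ active counters, and the other
counters are zero whenever $\theta$ is reached.  It also has a template
\[
 w_\theta(\bn)=u_0\,\ell_1^{\,B+n_1}\,u_1\cdots\ell_t^{\,B+n_t}\,u_t
 \qquad(\bn\in\N^t),
\]
in which $1\le|\ell_i|\le N-3$ and $u_{i-1}$ ends in a nonempty word $c_i$ with
$h(c_i\ell_i)=h(c_i)$.  If the input $w$ leads to the state $\theta(w)$ with
active counter values $\bn(w)$, then for every $L\in\Sub_{2,h}$,
\[
 w\in L\iff w_{\theta(w)}(\bn(w))\in L.
\]
\end{lemma}

\begin{proof}
Let $z\in\Sigma^N$.  Colour each of its $N-2>m^2\sigma$ inner positions by its
letter, the $h$-value of the prefix before it, and the $h$-value of the suffix
after it.  Two positions have the same colour.  So we may fix a factorization
$z=cavad$ satisfying the hypotheses preceding \eqref{eq:transport}.  Put
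$\ell_z=av$.

The automaton maintains a stored word followed by a buffer, and appends each
input letter to the buffer.  When the buffer becomes a word $z=cavad$ of length
$N$, it acts as follows.
\begin{enumerate}[label=(\arabic*)]
\item The first two times this happens for $z$, it moves the buffer to the end of
      the stored word.
\item At every later time, it replaces the buffer by $cad$ and inserts $\ell_z$
      after the prefix $c$ of the second stored copy of $z$.
\end{enumerate}
The first $B$ insertions of $\ell_z$ are recorded in the state.  The counter of
$z$ then becomes active and records the later ones.  The state thus holds a
bounded amount of information, and the stored word followed by the buffer has
the stated form.

Consider the concatenation of the stored word, the buffer and the unread input.
Action (1) leaves it unchanged.  Action (2) replaces an occurrence of
$(c,vad)$ by $(cav,d)$, with a nonempty separator.  The words before and after
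this action both contain the first stored copy of $z$.  If either of them is in
$L$, then \eqref{eq:transport} applies and both are.
\end{proof}

For $L\in\Sub_{2,h}$ put
\[
 S_\theta(L):=\{\bn\in\N^{t(\theta)}:w_\theta(\bn)\in L\}.
\]
These finitely many sets determine $L$.  The lemma gives no further control over
them, and we shall see that they can be noncomputable.  The question is how much
fan-out makes them parallelogram-closed.

\begin{lemma}[Splitting criterion]
\label{lem:splitting}
Let $L\in\Sub_{f,h}$ with $f\ge2$.  Suppose that there are contexts $E(\bn)$ and
tuples $\bx(\bn)$, all of one arity $d\le f$, such that the type of $\bx(\bn)$ is
independent of $\bn$ and
\[
 w_\theta(\bn+\bn')\in L\iff E(\bn)[\bx(\bn')]\in L
 \qquad(\bn,\bn'\in\N^{t(\theta)}).
\]
Then $S_\theta(L)$ is parallelogram-closed.  In particular, this conclusion
holds whenever $f\ge t(\theta)$.
\end{lemma}

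\begin{proof}
Let $p,q,r\in S_\theta(L)$ with $q+r-p\ge0$.  Put $\mu=\min(p,q)$,
$\alpha=p-\mu$, $\beta=q-\mu$, and $\nu=r-\alpha$.  All four vectors are
nonnegative.  The words $E(\mu)[\bx(\alpha)]$, $E(\mu)[\bx(\beta)]$ and
$E(\nu)[\bx(\alpha)]$ are in $L$.  Hence so is $E(\nu)[\bx(\beta)]$, and
$q+r-p=\nu+\beta\in S_\theta(L)$.

The last assertion is trivial if $t(\theta)=0$.  Otherwise let $E(\bn)$ be
$w_\theta(\bn)$ with each suffix $c_i$ of $u_{i-1}$ replaced by a hole, and let
$\bx(\bn)=(c_1\ell_1^{n_1},\ldots,c_t\ell_t^{n_t})$.
\end{proof}

\subsection{Two letters per endpoint}

For the trivial observer, many counters can share one endpoint of a tuple.  We
attach two letters to each counter and group the counters by a maximal matching.

\begin{theorem}[Endpoint scheduling]
\label{thm:scheduling}
Let $f\ge2$, $\sigma\le4f$ and $L\in\Sub_{f,h_0}$.  Then every $S_\theta(L)$ is
parallelogram-closed.
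\end{theorem}

\begin{proof}
Fix $\theta$ and write $w(\bn)=w_\theta(\bn)$.  We may assume that $t\ge1$ and
that some $w(\bn)$ is in $L$.  Call the displayed power of $\ell_i$
\emph{block $i$}, and call its copies of $\ell_i$ \emph{periods}.  Note that
$B\ge5$.

Every factor of $w(0)$ of length at most $N$ is a factor of every $w(\bn)$.
Indeed, each block is longer than $N$, so its extra periods can be inserted at an
end of the block that is not interior to the given occurrence.  All these factors
therefore occur in a word of $L$.

\emph{Two letters for each block.}
Let $s_i\ge2$ be the least position such that the factor of $w(0)$ from $s_i$ to
the end of block $i$ has period $|\ell_i|$.  Let $\lambda_i$ be the prefix of
length $|\ell_i|$ of this factor; it is a conjugate of $\ell_i$.  Let $b_i$ be the
letter at position $s_i-1$, and let $e_i$ be the last letter of $\lambda_i$.  By
minimality of $s_i$,
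\begin{equation}
\label{eq:two-letters}
 b_i\ne e_i
 \quad\text{unless both are the first letter of }w(0).
\end{equation}
We claim that
\begin{equation}
\label{eq:move}
 (g\lambda_i,\ \ell_i)\equiv_L(g,\ \ell_i\ell_i)
 \qquad\text{for }g\in\{b_i,e_i\}.
\end{equation}
Write $\lambda_i=av$ with $a\in\Sigma$, and let $d$ be the first letter of $va$.
The periodic factor starting at $s_i$ has length at least
$5|\ell_i|-1\ge2|\ell_i|+2$, so it begins with $\lambda_i\lambda_iad$.  Hence
$g\lambda_iad=gavad$ is a factor of $w(0)$ of length at most $N$ for both choices
of $g$.  By \eqref{eq:transport}, $(g\lambda_i,d)\equiv_L(g,vad)$.  Since $va$ is
a conjugate of $\ell_i$, we can write $\ell_i=\alpha d\beta$ and
$va=d\beta\alpha$.  Surrounding both second components by $\alpha$ and $\beta$
preserves equivalence, and gives \eqref{eq:move}.

\emph{Grouping the blocks.}
Scan $i=1,\ldots,t$.  Call $i$ a \emph{leader} if $\{b_i,e_i\}$ is disjoint from
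the corresponding sets of all earlier leaders.  The sets of the $H$ leaders are
pairwise disjoint, and by \eqref{eq:two-letters} at most one is a singleton.  Thus
$2H-1\le\sigma\le4f$, and so
\[
 H\le2f.
\]
Assign each block $j$ to a leader $i\le j$ \emph{through} one chosen letter of
$\{b_j,e_j\}\cap\{b_i,e_i\}$.  Let $P_i(\bn)$ be the product, in a fixed order, of
the words $\lambda_j^{n_j}$ over the blocks assigned to $i$ through $b_i$.  Let
$Q_i(\bn)$ be the same product over the other blocks assigned to $i$; these are
assigned through $e_i$.  Put
\[
 \Omega_i(\bn):=P_i(\bn)\,\lambda_i\,Q_i(\bn).
\]

\emph{Moving the periods.}
Let $w^-$ be $w(0)$ with the last two periods of each leader's block deleted.  For
each leader $i$, insert one of the words
\[
 \Omega_i(\bn)\,\Omega_i(\bn'),\qquad \Omega_i(\bn')\,\Omega_i(\bn)
\]
after the first occurrence of $b_i$ in $w^-$.  We claim that, for any of these
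choices, the result is in $L$ exactly when $w(\bn+\bn')$ is.

Start from $w(\bn+\bn')$ and mark the first occurrence of each leader's letter
$b_i$.  By \eqref{eq:move}, we may delete the last period of block $j$ and insert
$\lambda_j$ after an occurrence of $b_j$ or $e_j$.  The only requirement is that
this occurrence precede the last two periods, with a nonempty gap.  To build one
word $\Omega_i$ after the marked $b_i$, first insert $\lambda_i$ there.  Then
insert the factors of $Q_i$, from right to left, after the last letter $e_i$ of
this $\lambda_i$.  Finally insert the factors of $P_i$, from right to left, after
the marked $b_i$.  Doing this twice produces either of the displayed words.

These moves are legal.  No marked letter lies in a period other than the first of
its block, since marked letters are first occurrences.  So the later periods of
each block stay contiguous.  If $j$ is assigned to $i\le j$, then the marked
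$b_i$ and all material inserted for $i$ precede the second period of block $j$.
Before each deletion that block has at least $B-1\ge4$ periods, so its second
period provides the gap.  In total, block $j$ loses $n_j+n'_j$ periods, and two
more if it is a leader.  This proves the claim.

\emph{Choosing the components.}
The $H$ insertion points are distinct.  Number them from left to right.  Insert
$\Omega_i(\bn)\Omega_i(\bn')$ at the odd points and $\Omega_i(\bn')\Omega_i(\bn)$
at the even points, and cut the word between the two factors at each point.  This
gives $H+1$ nonempty pieces, which depend alternately only on $\bn$ and only on
$\bn'$.  The pieces of the first kind form a context $E(\bn)$.  Those of the second
kind form a tuple $\bx(\bn')$ of arity $\lceil H/2\rceil\le f$.
Lemma~\ref{lem:splitting} completes the proof.
\end{proof}

\section{Reconstruction without a grammar assumption}
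\label{sec:reconstruction}

\begin{definition}[Ample fan-out]
The pair $(f,h)$ is \emph{ample} if $2\le f\le\infty$ and
\[
 \bigl(h=h_0\ \text{ and }\ \sigma\le4f\bigr)
 \qquad\text{or}\qquad
 f\ge\sigma^{m^2\sigma+3}.
\]
\end{definition}

Fix an ample pair throughout this section.  By Lemma~\ref{lem:splitting} and
Theorem~\ref{thm:scheduling}, $S_\theta(L)$ is parallelogram-closed for all states
$\theta$ and all $L\in\Sub_{f,h}$.  A \emph{lattice language} is a language of the
form
\[
 \{w:\theta(w)=\theta,\ \bn(w)\in b+\Lambda\},
\]
where $b\in\Z^{t(\theta)}$ and $\Lambda$ is a subgroup of $\Z^{t(\theta)}$.

\subsection{Structure and exposure}

\begin{theorem}[Lattice structure and bounded exposure]
\label{thm:structure}
There is a constant $C$, depending only on $h$, such that the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Every $L\in\Sub_{f,h}$ is a union of at most $C$ lattice languages, and has
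an MCFG of fan-out at most $C$.
\item Every $L\in\Sub_{f,h}$ satisfies
\[
 \boxed{L=\cl_{f,h}(K)\quad\text{for some $K$ with }|K|\le C.}
\]
\item Every sequence of words with $w_i\notin\cl_{f,h}(\{w_1,\ldots,w_{i-1}\})$
for all $i$ is finite.  If its words have length at most $n$, where $n\ge2$, it
has at most $C\log n$ terms.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The decomposition follows from Lemma~\ref{lem:templates} and
Theorem~\ref{thm:lattice}(ii).  Let $O_t$ be the language of words over the
standard generators of $\Z^t$ and their inverses that sum to zero.  It is multiple
context-free \cite{Ho2018}, with fan-out at most $t$ for $t\ge1$ \cite{GMS2022}.
A lattice language is the inverse image of $O_t$ under a rational transduction.
The transducer outputs the counter increments, checks the final state, outputs
$-b$, and then outputs any sequence of generators of $\Lambda$ and their negatives.
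Languages of a fixed fan-out are closed under rational transductions and finite
unions \cite{SekiEtAl1991}.

(ii) For each $\theta$, take a generating set of $S_\theta(L)$ from
Theorem~\ref{thm:lattice}(iii).  Let $K\subseteq L$ consist of the corresponding
words $w_\theta(\bn)$, and put $L'=\cl_{f,h}(K)\subseteq L$.  Each $S_\theta(L')$
is parallelogram-closed and contains the generators.  So
$S_\theta(L')=S_\theta(L)$ for all $\theta$, and $L'=L$.

(iii) Fix $\theta$, and consider the terms with $\theta(w_i)=\theta$.  Let $L_i$ be
the closure of the words before $w_i$.  The set $S_\theta(L_i)$ contains the
counter vectors of the earlier terms considered, but not $\bn(w_i)$.  By
\eqref{eq:hull}, $\bn(w_i)$ lies outside the hull of those vectors.  Its
coordinates are at most $|w_i|$.  Apply Theorem~\ref{thm:lattice}(i) and sum over
$\theta$.
\end{proof}

\subsection{Computing the closure}

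The hulls of the sample vectors need not give the whole closure, because a square
can involve four different states.  We therefore add missing words one at a time.
The bound on the number of pivots prevents the numbers from growing too fast.

\begin{theorem}[Polynomial-time closure]
\label{thm:algorithm}
Given a finite sample $K$, one can compute $\cl_{f,h}(K)$, as a union of boundedly
many lattice languages, in time polynomial in $\sum_{w\in K}(|w|+1)$.  Membership
in the result can be tested in polynomial time.
\end{theorem}

\begin{proof}
All constants in this proof depend only on $f$ and $h$.

\emph{Squares form a fixed semilinear relation.}
Encode a square by the string
\[
 E_0,\ F_0,\ x_1,\ y_1,\ E_1,\ F_1,\ \ldots,\ x_d,\ y_d,\ E_d,\ F_d,
\]
with the commas as delimiters.  A finite automaton checks the nonemptiness
conditions, the equalities $h(x_i)=h(y_i)$, and the bound $d\le f$ if $f$ is
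finite.  It also runs four copies of the automaton of Lemma~\ref{lem:templates},
feeding each letter to the two copies whose words contain it.  Fix the four final
states.  By Parikh's theorem \cite{Parikh1966}, the possible quadruples of counter
vectors form a finite union of sets $\{b+P\lambda:\lambda\in\N^k\}$.  These sets
do not depend on $K$.

\emph{The algorithm.}
For each state $\theta$ keep a list $G_\theta$.  Initially it holds the vectors
$\bn(w)$ with $w\in K$ and $\theta(w)=\theta$.  The current hypothesis is
\[
 \mathcal H=\{w:\bn(w)\in\Hull(G_{\theta(w)})\}.
\]
A \emph{violation} is a square whose first three words are in $\mathcal H$ and
whose fourth word $w$ is not.  While a violation exists, find one and append
$\bn(w)$ to $G_{\theta(w)}$.  By \eqref{eq:hull} and induction,
$G_\theta\subseteq S_\theta(\cl_{f,h}(K))$ and
$K\subseteq\mathcal H\subseteq\cl_{f,h}(K)$ at all times.  When no violation
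remains, $\mathcal H$ is substitutable and hence equals the closure.

\emph{Small violations.}
Let $\nu\ge2$ bound the coordinates of all current pivots.  There are boundedly many
roomy sets $Y$ of pivots.  Each $\aff Y$ is defined by boundedly many affine forms
with integer coefficients of size $\nu^{O(1)}$.  Let $D=\nu^{O(1)}$ be the product
of the indices of the cosets $\Lat(Y)$ in the integer points of $\aff Y$.  Two
integer points of $\aff Y$ that are congruent modulo $D$ differ by an integer
combination of differences of $Y$.  So membership of a nonnegative integer point in
$\Hull(G_\theta)$ is determined by the signs of the forms and by its residue
modulo $D$.

Suppose that $b+P\lambda$ is the quadruple of vectors of a violation.  Write
$\lambda=\lambda_0+D\mu$, where $\mu\ge0$ and the entries of $\lambda_0$ lie in
$[0,D)$.  Keep $\lambda_0$ fixed, and require all the forms to keep their signs on
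the four vectors.  This is a solvable system of boundedly many linear equations and
inequalities in $\mu\in\N^k$, with coefficients of size $\nu^{O(1)}$.  Every solution
gives a violation.  A solvable integer system in a fixed number of variables has a
solution bounded by a constant times the largest subdeterminant of its augmented
matrix \cite{GS1978}.  Hence there is a constant $c\ge1$ such that, if a violation
exists, one exists with all entries of $\lambda$ and $b+P\lambda$ at most $\nu^c$.
The algorithm searches this range exhaustively.

\emph{Running time.}
Initially we may take $\nu=n$, where $n\ge2$ bounds the lengths of the sample words.
The bound changes only when a pivot is appended, and then it grows from $\nu$ to at
most $\nu^c$.  This happens boundedly often, so $\nu=n^{O(1)}$ throughout.  Each
round appends a new point of polynomial size in a fixed dimension.  Hence there are
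polynomially many rounds, each with a search of polynomial size.  Lattice bases and
lattice membership are computed in polynomial time by Hermite normal form.
\end{proof}

\begin{corollary}[Optimal proper learning]
\label{cor:learning}
For ample $(f,h)$, the operator $K\mapsto\cl_{f,h}(K)$ runs in polynomial time and
has all its hypotheses in $\Sub_{f,h}$.  It also has the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Every target has a characteristic sample of at most $C$ words.  Every sample
that is characteristic under some sound operator is characteristic under this one.
\item If the hypothesis is updated only on examples that it rejects, then all of
$\Sub_{f,h}$ is identified in the limit from positive data.  On words of length at
most $n$ there are at most $C\log n$ mistakes, and no false positives.
\item Under any distribution on words of length at most $n$, a sample of
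$O\bigl(\varepsilon^{-1}(\log n\log\varepsilon^{-1}+\log\delta^{-1})\bigr)$ labelled
examples gives error at most $\varepsilon$ with probability at least $1-\delta$.
Only the positive examples are used.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines Theorem~\ref{thm:structure}(ii) with
Proposition~\ref{prop:optimal}.  In (ii), every hypothesis is contained in the
target, and the rejected examples form a sequence as in
Theorem~\ref{thm:structure}(iii).  Any ordering of a shattered set is also such a
sequence, so the VC dimension on words of length at most $n$ is at most $C\log n$.
The closure of the positive examples is a consistent hypothesis from the class.
Part (iii) is then the standard bound for consistent learners \cite{BEHW1989}.
\end{proof}

\begin{remark}[The logarithm is needed]
Each language $\{a^{1+j2^i}:j\ge0\}$ belongs to every $\Sub_{f,h}$, as one sees by
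comparing lengths in \eqref{eq:square}.  The sequence
$a,\ a^{1+2^k},\ a^{1+2^{k-1}},\ldots,a^2$ therefore shows that the order of growth
in Theorem~\ref{thm:structure}\textup{(iii)} is optimal.
\end{remark}

\section{The exact threshold and undecidable closure}
\label{sec:lower}

In this section $f$ is finite.

\subsection{Block languages and the exact threshold}

For $p,q,r\in\N^t$, call $\supp(q-p)\cap\supp(r-p)$ their \emph{overlap}.  A set
$S\subseteq\N^t$ is \emph{$f$-closed} if \eqref{eq:parallelogram} holds for all
triples whose overlap has at most $2f$ elements.  Using $2t-1$ distinct letters, put
\[
 \enc_0(\bn):=a_1^{n_1}\,\#_1\,a_2^{n_2}\,\#_2\cdots\#_{t-1}\,a_t^{n_t}.
\]
Substitutability and closure are unaffected by additional unused letters.

\begin{lemma}[Block encoding]
\label{lem:block}
If $S$ is $f$-closed, then $\enc_0(S)\in\Sub_{f,h_0}$.
\end{lemma}

\begin{proof}
Consider the graph on $1,\ldots,t$ with a loop $a_j$ at $j$ and an edge $\#_j$ from
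$j$ to $j+1$.  The encodings are exactly its paths from $1$ to $t$.  Let $E[\bx]$,
$E[\by]$ and $F[\bx]$ encode $p,q,r\in S$, with arity at most $f$.

The paths $x_i$ and $y_i$ have the same endpoints.  Each endpoint is determined by
the adjacent letter of $E$, or by the end of the word if there is none.  The nonempty
word $x_i$ labels only one path, so it has the same endpoints in $F[\bx]$.  Hence
$F[\by]$ is a path from $1$ to $t$.  Counting letters gives $q+r-p\ge0$ and
$F[\by]=\enc_0(q+r-p)$.

If $q_j\ne p_j$, then some path $x_i$ visits $j$.  If it neither starts nor ends
there, it contains $\#_{j-1}a_j^{p_j}\#_j$, and then $r_j=p_j$.  So the overlap
consists of endpoints of components.  There are at most $2f$ of these, and hence
$q+r-p\in S$.
\end{proof}

\begin{theorem}[Exact alphabet--fan-out threshold]
\label{thm:exact}
For $f\ge2$ the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
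\item $\boxed{|\Sigma|\le4f.}$
\item The class $\Sub_{f,h_0}$ is countable.
\item Every language in $\Sub_{f,h_0}$ is multiple context-free.
\item The multiple context-free languages in $\Sub_{f,h_0}$ are identifiable in the
limit from positive data.
\item There is a constant $C$ such that every finite language in $\Sub_{f,h_0}$ is
the closure of at most $C$ words.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (i) the pair $(f,h_0)$ is ample, so Theorem~\ref{thm:structure} and
Corollary~\ref{cor:learning} give (ii)--(v).

Let $\sigma\ge4f+1$ and $t=2f+1$.  Every subset of the diagonal
$\{(n,\ldots,n):n\in\N\}\subseteq\N^t$ is $f$-closed, because the overlap of three of
its points has size $t$ unless $q=p$ or $r=p$.  By Lemma~\ref{lem:block}, every subset
of
\[
 L_t=\{a_1^n\,\#_1\,a_2^n\cdots\#_{t-1}\,a_t^n:n\in\N\}
\]
belongs to $\Sub_{f,h_0}$.  This refutes (ii), (iii) and (v).  The infinite language
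$L_t$ is multiple context-free, as are its finite subsets.  It therefore has no finite
tell-tale within the class in (iv), so that class is not identifiable
\cite{Gold1967,Angluin1980}.
\end{proof}

\begin{remark}[Arity one]
The assumption $f\ge2$ is necessary.  Every subset of $\{a^nba^nba^n:n\in\N\}$ belongs
to $\Sub_{1,h}$ for every $h$.  Indeed, if $x\ne y$ share a context $E$, then $x$
contains a factor $ba^nb$, and so $E$ is its only context.
\end{remark}

\subsection{A finite sample that forces an undecidable language}

Arbitrary subsets of the diagonal say nothing about closures of finite samples.  For
those we simulate a counter machine.  The difficulty is that every pair of forced
words may supply a new substitution, whether or not it corresponds to an instruction.
An error-correcting code will make the unintended substitutions harmless.

Call a triple $(p,q,r)$ \emph{$f$-local} if $q+r-p\ge0$ and $\supp(q-p)$ is covered
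by at most $f$ pairwise disjoint, nonadjacent intervals of $\{2,\ldots,t\}$, each of
which is a singleton or an interval on which $r$ agrees with $p$.

\begin{lemma}[Local triples are squares]
\label{lem:local}
If $(p,q,r)$ is $f$-local, then $\enc_0(q+r-p)\in\cl_{f,h_0}(\enc_0\{p,q,r\})$.
\end{lemma}

\begin{proof}
Use one component for each interval.  For a singleton $\{j\}$, take
\[
 x=\#_{j-1}a_j^{(p_j-q_j)^+},\qquad y=\#_{j-1}a_j^{(q_j-p_j)^+}.
\]
The word $x$ occurs in $\enc_0(r)$ because $r_j\ge(p_j-q_j)^+$.  For any other
interval $[j,j']$, take the factors of $\enc_0(p)$ and $\enc_0(q)$ from $\#_{j-1}$ to
the end of block $j'$.  The first of these also occurs in $\enc_0(r)$.  Nonadjacency
leaves a marker in every separator, so \eqref{eq:square} applies.
\end{proof}

\begin{proposition}[Coded counter machines]
\label{prop:machine}
Let $f\ge2$ and $t=64\lfloor f/2\rfloor$.  There are a set $S\subseteq\N^t$ and a
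finite set $S_0\subseteq S$ such that:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item the halting problem many-one reduces to $S$;
\item every point of $S$ is obtained from $S_0$ by repeatedly adding $q+r-p$ for
$f$-local triples $(p,q,r)$ of points already obtained;
\item two points of $S$ that agree on $127$ consecutive coordinates are equal;
\item $S$ is $f$-closed.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The machine.}
Let $W\subseteq\N$ be a complete recursively enumerable set.  Some deterministic
three-counter machine halts on input $(n,0,0)$ exactly when $n\in W$
\cite{Minsky1967}.  Each transition increments a counter, decrements a positive
counter, or tests a counter for zero.  Add a fourth counter that is untouched during
this computation.  After the computation halts, let the machine empty all counters and
stop in one fixed configuration $z_{\rm halt}$.  Number the states, so that a
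configuration is a vector $z=(s,c_1,\ldots,c_4)\in\N^5$.  Put
\[
 \pi_z(X)=s+c_1X+\cdots+c_4X^4.
\]

\emph{The coordinates.}
Put $g=\lfloor f/2\rfloor$, so that $2g\le f$ and $2f\le4g+2<7g$.  Divide the
coordinates into $g$ consecutive \emph{panels} of width $64$.  Each panel consists, in
order, of a zero, seven \emph{control} coordinates, another zero, four groups of seven
\emph{copy} coordinates, and $27$ \emph{check} coordinates.

The $J=55g$ copy and check coordinates are the \emph{data}.  The data vector
$\Gamma(z)$ has $c_i$ throughout the $i$th copy group of each panel, and has
$\pi_z(1),\ldots,\pi_z(27g)$ in the check coordinates.  The map $\Gamma$ is linear.  Fix
an \emph{update order} on the data whose first four coordinates are one copy of each
counter, and whose last four coordinates are another copy of each counter.

We define two kinds of \emph{valid vectors}.  Each has a label, and all its control
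coordinates hold a number identifying that label.
\begin{itemize}
\item For a configuration $z$, the vector $V(z)$ has the state of $z$ as its label and
has data $\Gamma(z)$.  Its only \emph{end} is $z$.
\item Let a transition $\tau$ lead from $z$ to $z'$, and let $4\le j\le J-4$.  The
vector $U(\tau,j,z)$ has label $(\tau,j)$ and \emph{ends} $z,z'$.  Its first $j$ data
coordinates in the update order come from $\Gamma(z')$, and the rest come from
$\Gamma(z)$.  If $\tau$ tests counter $i$ for zero, we also add $2$ to every copy of
that counter.
\end{itemize}
Join these vectors by the undirected paths
\begin{equation}
\label{eq:path}
 V(z),\ U(\tau,4,z),\ U(\tau,5,z),\ \ldots,\ U(\tau,J-4,z),\ V(z').
\end{equation}
The result is a subdivision of the configuration graph.  Let $S_0$ consist of
$V(z_{\rm halt})$ and one whole path \eqref{eq:path} for each transition $\tau$.  Let
$S$ be the union of the connected components that meet $S_0$.

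\emph{Proof of (i).}
By determinism, two configurations are connected exactly when their forward runs meet.
Let $z_n=(s_0,n,0,0,n)$, where $s_0$ is the initial state.  If $n\in W$, then
$V(z_n)\in S$.  If $n\notin W$, the fourth counter equals $n$ forever.  So the
configurations $z_n$ with $n\notin W$ lie in pairwise different components, and only
finitely many of these meet $S_0$.  Hence $\{n:V(z_n)\in S\}$ differs from $W$ by a
finite set.

\emph{Proof of (ii).}
Let $r,r'$ be adjacent on a path \eqref{eq:path}, in either order.  Let $p,q$ be the
corresponding vectors on the path in $S_0$ for the same transition.  Then $r'=q+r-p$.
The support of $q-p$ contains the $g$ control groups, on which $r$ agrees with $p$.  At
the first or last step of a zero test, the rest of the support is the $g$ copy groups of
the tested counter, on which $r$ again agrees with $p$.  At every other step, the rest of
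the support is at most one coordinate.  These are at most $2g\le f$ nonadjacent intervals
avoiding coordinate $1$, so the triple is $f$-local.

\emph{Proof of (iii).}
Any $127$ consecutive coordinates contain a whole panel.  Its control coordinates give the
label, and its copy coordinates then give the counters.

\emph{Proof of (iv).}
Let $p,q,r\in S$ have overlap of size at most $2f$, and let $q+r-p\ge0$.  There are
$7g>2f$ control coordinates, so $q$ or $r$ has the same label as $p$.  By symmetry we may
assume that $r$ does.  The ends of $r$ are then the ends of $p$ translated by a vector
$\Delta=(0,\Delta_1,\ldots,\Delta_4)$.  The difference $r-p$ equals $\Gamma(\Delta)$ on the
data and vanishes elsewhere.  We may assume that $\Delta\ne0$.

The polynomial $\pi_\Delta$ has at most four roots.  So $p$ and $q$ differ in at most
$2f+4$ check coordinates, and they agree in at least $27g-2f-4\ge17$.  Every check
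coordinate of a valid vector is a value of the polynomial of one of its ends.  There are at
most four pairs consisting of an end of $p$ and an end of $q$.  The polynomials of some pair
therefore agree at five points.  Hence $p$ and $q$ have a common end $u$.

Since $u+\Delta$ is an end of $r$, we have $V(u+\Delta)\in S$.  If $q=V(u)$, this vector is
$q+r-p$ and we are done.  Otherwise $q=U(\tau,j,z)$, with ends $z,z'$ and $u\in\{z,z'\}$.  It
suffices to show that $\tau$ leads from $z+\Delta$ to $z'+\Delta$.  Then
$q+r-p=U(\tau,j,z+\Delta)$ is connected to $V(u+\Delta)$.

Suppose that $\tau$ tests counter $i$ for zero.  We claim that $\Delta_i=0$.  This is clear if
the common label of $p$ and $r$ also belongs to a zero test of counter $i$.  Otherwise, since
that counter is zero in $u$, each of its copies in $p$ is $0$ or $1$.  Each of its copies in
$q$ is $2$.  If $\Delta_i\ne0$, all $7g$ copies would lie in the overlap, which is impossible.

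Finally, consider any counter that $\tau$ does not test for zero.  Since $4\le j\le J-4$, its
values in both $z$ and $z'$ appear as coordinates of $q$.  The inequality $q+r-p\ge0$ shows
that both remain nonnegative after translation by $\Delta$.  So the translated transition is
legal.
\end{proof}

\begin{theorem}[Undecidable closure]
\label{thm:undecidable}
Let $f\ge2$ and $|\Sigma|\ge64f$.  There is a finite sample $K$ such that
\[
 \boxed{\cl_{f,h_0}(K)\text{ is a complete recursively enumerable language.}}
\]
\end{theorem}

\begin{proof}
Take $S$ and $S_0$ from Proposition~\ref{prop:machine}, and put $K=\enc_0(S_0)$.  This uses
$2t-1<64f$ letters.  Part (iv) and Lemma~\ref{lem:block} give
$\cl_{f,h_0}(K)\subseteq\enc_0(S)$.  Part (ii) and Lemma~\ref{lem:local} give the reverse
inclusion.  The closure is recursively enumerable, and it is complete by part (i).
\end{proof}

\subsection{A fixed monoid with an exponential threshold}

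Define the \emph{critical fan-out} of an observer by
\[
 \crit(h):=\min\{f\ge2:\Sub_{f,h}\text{ is countable}\}.
\]
Theorems~\ref{thm:exact} and~\ref{thm:structure} give
\[
 \boxed{
 \crit(h_0)=\max\{2,\lceil\sigma/4\rceil\},
 \qquad
 \crit(h)\le\max\{2,\sigma^{m^2\sigma+3}\}.
 }
\]
The second bound cannot be replaced by a polynomial in $m$ and $\sigma$.

Distinguish two letters $\#$ and $\$$.  For a word without $\#$, let $h_*$ record its number of
letters $\$$, capped at two.  For a word with $\#$, let $h_*$ record its number of letters $\#$,
capped at $128$, together with the numbers of letters $\$$ before the first and after the last
$\#$, each capped at two.  This information is compatible with concatenation.  So $h_*$ is an
observer into a monoid with $3+9\cdot128=1155$ elements, whatever the alphabet.

\begin{lemma}[Compressed block encoding]
\label{lem:compressed}
Let $\kappa\ge1$ and $t\le2^\kappa$.  There is a computable injection $\enc_*$ from $\N^t$ into
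the words over $4\kappa+2$ letters such that:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item if $(p,q,r)$ is $f$-local, then $\enc_*(q+r-p)\in\cl_{f,h_*}(\enc_*\{p,q,r\})$;
\item if $S$ is $f$-closed and no two distinct points of $S$ agree on $127$ consecutive
coordinates, then $\enc_*(S)\in\Sub_{f,h_*}$.
\end{enumerate}
\end{lemma}

The encoding names each block by a binary codeword.  The full proof is in
Appendix~\ref{app:compressed}.

\begin{theorem}[Exponential observer--fan-out threshold]
\label{thm:exponential}
Let $2\le f\le2^{\sigma/4-7}$.  Then $\Sub_{f,h_*}$ has the cardinality of the continuum, and
$\cl_{f,h_*}(K)$ is a complete recursively enumerable language for some finite $K$.
Consequently
\[
 \boxed{2^{\Omega(\sigma)}\le\crit(h_*)\le2^{O(\sigma\log\sigma)}.}
\]
\end{theorem}

\begin{proof}
Put $\kappa=\lfloor(\sigma-2)/4\rfloor$, so that $32f\le2^\kappa$.  Applying
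Lemma~\ref{lem:compressed}(ii) to the subsets of the diagonal of $\N^{2f+1}$ gives continuum many
languages.  For $S$ and $S_0$ as in Proposition~\ref{prop:machine}, the two parts of the lemma give
$\cl_{f,h_*}(\enc_*(S_0))=\enc_*(S)$.  The upper bound is the general one with $m=1155$.
\end{proof}

\section{Discussion and research interpretation}

Once the observer is fixed and the fan-out is ample, the resource question of
\cite{KuriyamaOFET} has an answer that does not depend on the learner.  The number of examples
needed is bounded in terms of the observer alone.  Grammar size and rule rank do not enter that
bound, although the examples may have to be long.  The gap between integral span and realizability
is also bounded: every language is a union of boundedly many lattice conditions.  This is consistent
with the exponential sample sizes found in \cite{KuriyamaOFET}, where the alphabet and the observer
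grow with the rank.

At smaller fan-out, the grammar assumption in the known learning theorems is essential.  Over $4f+1$
letters substitutability no longer implies any finite description.  Over $64f$ letters it can force
an undecidable language from a finite sample.  In particular, every sound MCFG learner must then
sometimes omit words that its sample forces.

Observation and fan-out also work against each other.  A finer observer admits more targets, but it
removes the substitutions that bring distant loops together.  Theorem~\ref{thm:exponential} shows
that a constant amount of observation can raise the critical fan-out exponentially.

Two questions remain open.  We do not know whether closures of finite samples are decidable for the
trivial observer throughout the range $4f<\sigma<64f$, or where in that range undecidability begins.
We also do not know whether $\crit(h)$ can be computed from an arbitrary observer $h$.

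\appendix

\section{Details of the compressed block encoding}
\label{app:compressed}

\begin{proof}[Proof of Lemma~\ref{lem:compressed}]
Put $k=2\kappa$.  The letters are $\#$ and $\$$, which have \emph{phase} $0$, and the pairs
$(i,\beta)$ with $1\le i\le k$ and $\beta\in\{0,1\}$, which have phase $i$.  For $1\le j\le t$, let
$\beta_1\cdots\beta_k$ be the $\kappa$-bit expansion of $j-1$ written twice, and put
$\gamma_j=(1,\beta_1)\cdots(k,\beta_k)$.  Define
\[
 \enc_*(\bn):=\gamma_1(\$\gamma_1)^{n_1+2}\ \#\ \gamma_2(\$\gamma_2)^{n_2+2}\ \#\ \cdots\ \#\
 \gamma_t(\$\gamma_t)^{n_t+2}.
\]
These words label paths from $(1,0)$ to $(t,k)$ in the following graph.  A path labelled $\gamma_j$
runs through the vertices $(j,0),\ldots,(j,k)$.  From $(j,k)$, an edge labelled $\$$ leads to $(j,0)$,
and, if $j<t$, an edge labelled $\#$ leads to $(j+1,0)$.

Along any path the phase of the letters increases by one modulo $k+1$.  The graph is deterministic in
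both directions.  Any $k+1$ consecutive letters on a path contain a whole half of some $\gamma_j$, and
that half identifies $j$.  Hence
\begin{equation}
\label{eq:unique}
 \text{a word of length at least $k+1$ labels at most one path.}
\end{equation}

\emph{Part (i).}
For a singleton interval $\{j\}$, use the components $(\$\gamma_j)^{2+(p_j-q_j)^+}$ and
$(\$\gamma_j)^{2+(q_j-p_j)^+}$ at the end of block $j$.  For any other interval $[j,j']$, use the
factors from the first $\$$ of block $j$ to the end of block $j'$.  Corresponding components have equal
$h_*$-values.  The initial codeword of each block keeps the separators nonempty.  As in
Lemma~\ref{lem:local}, the four encodings form a square.

\emph{Part (ii).}
Let $E[\bx]$, $E[\by]$ and $F[\bx]$ encode $p,q,r\in S$, where $\bx$ and $\by$ have equal type and
arity $d\le f$.

We first reduce to the case in which $|x_i|_\#=|y_i|_\#$ for all $i$.  If this equality fails for some
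$i$, then both numbers are at least $128$.  So $x_i$ contains $127$ consecutive complete blocks.  By
\eqref{eq:unique}, $p$ and $r$ agree on these blocks, and hence $r=p$.  Moreover, $x_i$ occurs only once
in $\enc_*(p)$, since its path contains an edge labelled $\#$.

Put $D_i=\sum_{l\le i}(|y_l|_\#-|x_l|_\#)$, so that $D_0=D_d=0$.  Consider indices $a<b$ with
$D_{a-1}=D_b=0$ and $D_l\ne0$ for $a\le l<b$.  Both $x_a$ and $x_b$ are components of the kind just
described.  For $a\le l<b$, the separator $E_l$ starts in different blocks in $E[\bx]$ and $E[\by]$.  It
thus labels two paths, so $1\le|E_l|\le k$.  The phases of $x_l$ and $x_{l+1}$ give
$|F_l|\equiv|E_l|\pmod{k+1}$, and therefore $|F_l|\ge|E_l|$.  But $E[\bx]$ and $F[\bx]$ are the same
word, and $x_a$ and $x_b$ occupy the same positions in both factorizations.  It follows that $F_l=E_l$
for $a\le l<b$.

We may therefore merge the components $a,\ldots,b$, together with these separators, in both tuples.
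This preserves the four words and the equality of types.  The two merged components contain equally
many letters $\#$.  Doing this for all such pairs $a<b$ completes the reduction.

Now $x_i$ in $E[\bx]$ and $y_i$ in $E[\by]$ label paths with the same endpoints.  The block of an
endpoint is given by the number of preceding letters $\#$.  Its position within the block is given by
the adjacent letter of $E$, or by the end of the word.  Absorb every component with $x_i=y_i$ into both
contexts.  If no component remains, then $F[\by]=F[\bx]$ and we are done.

For each remaining $i$, the two paths use the $\$$-edge of some block a different number of times.
Whenever this happens at a block $j$, both paths use that edge at least twice.  If $j$ is their first or
last block, this follows from $h_*(x_i)=h_*(y_i)$.  Otherwise it holds because both paths contain the
whole block.  In particular $|x_i|\ge k+1$.  By \eqref{eq:unique}, $x_i$ labels the same path in
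$F[\bx]$ as in $E[\bx]$.

Hence $F[\by]$ labels a path from $(1,0)$ to $(t,k)$ that uses the $\$$-edge of block $j$ exactly
$q_j+r_j-p_j+2$ times.  This number is at least two.  That is clear if $q_j=p_j$, and otherwise it follows
from the previous paragraph.  So $q+r-p\ge0$ and $F[\by]=\enc_*(q+r-p)$.  As in Lemma~\ref{lem:block},
every coordinate of the overlap is the first or last block of a component.  There are at most $2f$ such
blocks, and therefore $q+r-p\in S$.
\end{proof}

\end{document}
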